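\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cx}{\mathcal{X}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\bsu}{\boldsymbol{u}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\bsone}{\boldsymbol{1}}
\newcommand{\bvhk}{\mathrm{BVHK}}
\newcommand{\vhk}{\mathrm{V}_{\mathrm{HK}}}
\renewcommand{\emptyset}{\varnothing}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Compositions and Hardy-Krause variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using a short induction on $m$, we show that a map $\tau$ from $[0,1]^m$ to a
compact set $\cx\subset\real^d$ gives $f\circ\tau$ bounded Hardy-Krause
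variation for all $f\in C^m(\cx)$ if and only if the components of $\tau$ have
bounded Hardy-Krause variation. This contains the main theorem of Basu and Owen
(2015) and removes its constraint on integrability exponents. The proof needs
only the triangle inequality and the fundamental theorem of calculus. It makes
no use of a Faa di Bruno formula or of H\"older's inequality. The same
induction sharpens their companion theorem for scrambled nets. An example shows
that $C^m$ cannot be replaced by $C^{m-1}$, so the class $C^d$ printed in their
theorems must be read as $C^m$ when $m>d$.
\end{abstract}

\section{Introduction}

Quasi-Monte Carlo (QMC) rules are built for the unit cube. To integrate a
function $f$ over a simplex, a sphere or some other compact set
$\cx\subset\real^d$, one chooses a transformation $\tau:[0,1]^m\to\cx$ and
applies the rule to $f\circ\tau$. The Koksma-Hlawka inequality then gives an
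error of $O(n^{-1+\epsilon})$ from $n$ low discrepancy points, provided that
$f\circ\tau$ has bounded variation in the sense of Hardy and Krause (BVHK). One
therefore wants to know which $\tau$ put $f\circ\tau$ in BVHK for every smooth
$f$.

The main theorem of \citet[Theorem 2]{basu} gives a sufficient condition. It
asks that the mixed partial derivatives of the component $\tau_j$ be in
$L^{p_j}$ on each face of the cube containing $(1,\dots,1)$, with
$\sum_{j=1}^d1/p_j\le1$. Their argument expands the derivatives of
$f\circ\tau$ by the multivariable Faa di Bruno formula of \citet{cons}, reduces
that formula to binary multi-indices, and estimates the terms by a generalized
H\"older inequality. Our theorem numbers and comments refer to their preprint of
December 2015.

Here we prove the theorem without expanding anything. An increment of
$f\circ\tau$ in the last variable is, after rescaling, another composition. It
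has one variable fewer, and its outer function has one derivative fewer.
Induction then finishes the proof. All that it requires of $\tau$ is that each
$\tau_j$ be in BVHK, and that is also necessary.

An outline is as follows. Section~\ref{sec:smooth} defines the variation and
writes it as a recursion on $m$. Section~\ref{sec:comp} has the induction.
Section~\ref{sec:cond} deduces the theorem of Basu and Owen and its counterpart
for scrambled nets. Section~\ref{sec:counter} shows that $m$ derivatives of $f$
are needed. Section~\ref{sec:fw} applies the result to some standard mappings.

Several special cases and related results are known. \citet{blum} and
\citet{chis} show that BVHK is a Banach algebra, which covers polynomial $f$,
and \citet[Remark 4.5]{aist} note that it is closed under reciprocals of
functions bounded below by a positive constant. \citet{nguy} prove the algebra
property for Sobolev spaces of dominating mixed smoothness. \citet{camb} use the
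Faa di Bruno formula to bound the variation of integrands arising from copulas.
We use none of these results, and we do not know of an earlier statement of
Theorem~\ref{thm:bvhk} below.

\section{Smoothness conditions}\label{sec:smooth}

We follow the notation of \citet{owen05}. For
$v\subseteq1{:}m=\{1,\dots,m\}$, the point $\bsu_v{:}\bsone_{-v}$ has
coordinates $u_i$ for $i\in v$ and $1$ for $i\notin v$. The operator
$\partial^v$ differentiates once in each $u_i$ with $i\in v$. Saying that the
mixed partial derivatives of a function exist means that every $\partial^v$
exists pointwise and, as the notation presumes, does not depend on the order of
differentiation. For $\bsx\in\real^d$ we put $|\bsx|=\sum_j|x_j|$.

A function is in $C^k(\cx)$ if it is the restriction of a $C^k$ function on an
open set containing $\cx$. This is the setting in which Basu and Owen apply the
chain rule. Since $\cx$ is compact, multiplying by a smooth cutoff lets us
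assume that such a function is in $C^k(\real^d)$.

A grid is a product $G=G_1\times\dots\times G_m$ of finite subsets of $[0,1]$,
each containing $0$ and $1$. Let $g:[0,1]^m\to\real^d$. For nonempty $v$, the
sets $G_i$ with $i\in v$ cut $[0,1]^{|v|}$ into boxes $B$. Let $\Delta_Bg$ be
the alternating sum of $g(\bsu_v{:}\bsone_{-v})$ over the corners $\bsu_v$ of
$B$, and set
\[
V_G^v(g)=\sum_B|\Delta_Bg|,\qquad V_G^\emptyset(g)=|g(\bsone)|,
\qquad\text{and}\qquad \|g\|_G=\sum_{v\subseteq1:m}V_G^v(g).
\]
When $m=0$, the cube is one point and $\|g\|_G=|g|$. The quantity $\|\cdot\|_G$
is a seminorm, and it adds over components, so that
$\|(g,h)\|_G=\|g\|_G+\|h\|_G$.

For real valued $g$, the Vitali variation is $\sup_GV_G^{1:m}(g)$ and the
Hardy-Krause variation is $\vhk(g)=\sum_{v\ne\emptyset}\sup_GV_G^v(g)$. Thus
\begin{equation}\label{eq:bvhk}
g\in\bvhk\quad\text{if and only if}\quad\sup_G\|g\|_G<\infty.
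\end{equation}

Now let $m\ge1$. Write $G=H\times\{t_0,\dots,t_n\}$ with $0=t_0<\dots<t_n=1$,
and let $g^t=g(\cdot,t)$ be the slice of $g$ at $u_m=t$. Separating the sets
$v$ that omit $m$ from those that contain it gives
\begin{equation}\label{eq:rec}
\|g\|_G=\|g^1\|_H+\sum_{i=1}^n\|g^{t_i}-g^{t_{i-1}}\|_H.
\end{equation}
By the triangle inequality,
\begin{equation}\label{eq:slice}
\|g^{t_i}\|_H\le\|g\|_G,\qquad i=0,\dots,n.
\end{equation}

To connect with hypotheses on derivatives, recall that
$|\phi(b)-\phi(a)|\le\int_a^b|\phi'|$ whenever $\phi$ is differentiable at every
point of $[a,b]$ \citep[Theorem 7.21]{rudin}. If the mixed partial derivatives
of $g$ exist, then applying this once for each variable in $v$ bounds
$|\Delta_Bg|$ by $\int_B|\partial^vg(\bsu_v{:}\bsone_{-v})|\rd\bsu_v$. Summing
over $B$ and $v$ yields the standard bound \citep{owen05}
\begin{equation}\label{eq:hk}
\vhk(g)\le\sum_{v\ne\emptyset}\int_{[0,1]^{|v|}}
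|\partial^vg(\bsu_v{:}\bsone_{-v})|\rd\bsu_v.
\end{equation}

Scrambled nets can reach a root mean squared error of $O(n^{-3/2+\epsilon})$ on
smooth integrands \citep{owen97}. The smoothness condition that Basu and Owen
use for that rate is
\begin{equation}\label{eq:net}
\partial^vg\in L^2([0,1]^m)\quad\text{for all }v\subseteq1{:}m.
\end{equation}

\section{Function composition}\label{sec:comp}

For $m=d=1$, \citet{jose} shows that the Lipschitz functions are exactly the
ones that preserve bounded variation when composed on the left.
\citet[Section 3.1]{basu} show that a Lipschitz $f$ is no longer enough when
$m=2$. Equation~\eqref{eq:rec} indicates what to use in its place. We need the
\emph{operator} $a\mapsto f\circ a$ to be Lipschitz on bounded sets of slices.

Two familiar devices give us that. One is Hadamard's integral form of the mean
value theorem. The other, from the textbook proof that $C^m$ maps are closed
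under composition, is to regard a derivative of $f$ together with its direction
as a single function of more variables. That increases $d$, so we treat all $d$
at once.

\begin{lemma}\label{lem:main}
Let $m\ge0$, $d\ge1$, $f\in C^m(\real^d)$ and $R\ge0$. There is a finite
$K=K(m,f,R)$ such that, for every grid $G$ and every $\tau:[0,1]^m\to\real^d$,
\[
\|\tau\|_G\le R\quad\text{implies}\quad\|f\circ\tau\|_G\le K.
\]
\end{lemma}

\begin{proof}
We use induction on $m$. For $m=0$ the claim is that a continuous function is
bounded on a ball. For $m\ge1$, define $F\in C^{m-1}(\real^{3d})$ by
\[
F(\bsx,\bsy,\bsz)=\int_0^1\bsz\cdot\nabla f\bigl(\bsy+\theta(\bsx-\bsy)\bigr)\rd\theta.
\]
For every $\delta>0$,
\begin{equation}\label{eq:had}
f(\bsx)-f(\bsy)=\delta\,F\bigl(\bsx,\bsy,(\bsx-\bsy)/\delta\bigr).
\end{equation}
Let $L$ be the larger of $K(m-1,f,R)$ and $K(m-1,F,2R+1)$.

Suppose that $\|\tau\|_G\le R$, and let $a=\tau^{t_i}$ and $b=\tau^{t_{i-1}}$ be
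consecutive slices. For $\delta>\|a-b\|_H$, inequality~\eqref{eq:slice} gives
$\|(a,b,(a-b)/\delta)\|_H\le2R+1$. Then \eqref{eq:had} gives
$\|f\circ a-f\circ b\|_H\le L\delta$, and letting $\delta$ decrease to
$\|a-b\|_H$,
\[
\|f\circ a-f\circ b\|_H\le L\,\|a-b\|_H.
\]
Also $\|f\circ\tau^1\|_H\le L$. Using \eqref{eq:rec} for $f\circ\tau$ and then
for $\tau$,
\[
\|f\circ\tau\|_G\le L+L\sum_{i=1}^n\|\tau^{t_i}-\tau^{t_{i-1}}\|_H\le L(1+R).
\qedhere
\]
\end{proof}

\section{Necessary and sufficient conditions}\label{sec:cond}

Throughout this section, $\tau=(\tau_1,\dots,\tau_d)$ maps $[0,1]^m$ into a
compact set $\cx\subset\real^d$, and $m,d\ge1$ are arbitrary.

\begin{theorem}\label{thm:bvhk}
We have $f\circ\tau\in\bvhk$ for all $f\in C^m(\cx)$ if and only if
$\tau_j\in\bvhk$ for $j=1,\dots,d$.
\end{theorem}

\begin{proof}
For necessity take $f(\bsx)=x_j$. For sufficiency apply Lemma~\ref{lem:main}
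with $R=\sup_G\|\tau\|_G$, which is finite by~\eqref{eq:bvhk}.
\end{proof}

The main theorem of Basu and Owen follows, with no restriction on
$\sum_j1/p_j$.

\begin{corollary}\label{cor:bo}
Suppose that the mixed partial derivatives of $\tau$ exist, and that
$\partial^v\tau_j(\bsu_v{:}\bsone_{-v})\in L^{p_j}([0,1]^{|v|})$ for all $j$ and
all nonempty $v\subseteq1{:}m$, where $p_j\in[1,\infty]$. Then
$f\circ\tau\in\bvhk$ for all $f\in C^m(\cx)$. In particular this holds for all
$f\in C^d(\cx)$ when $m\le d$.
\end{corollary}

\begin{proof}
On a unit cube $L^{p_j}\subseteq L^1$, so $\tau_j\in\bvhk$ by~\eqref{eq:hk}.
Now apply Theorem~\ref{thm:bvhk}.
\end{proof}

Basu and Owen announce their result for $f\in C^m(\cx)$ at the start of their
Section~4, but the displayed theorem has $C^d(\cx)$. Corollary~\ref{cor:bo}
proves the announced version for all $m$ and $d$, and the displayed version for
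$m\le d$. For $m>d$ the displayed version is false, as we show in
Section~\ref{sec:counter}.

The induction also avoids a difficulty in their H\"older step. A product
$\prod_r\partial^{\ell_r}\tau_{k_r}$ from the Faa di Bruno formula can involve
the same component more than once. H\"older's inequality then calls for
$\sum_r1/p_{k_r}\le1$, which does not follow from $\sum_j1/p_j\le1$. An instance
is $\partial^{\{1\}}\tau_1\,\partial^{\{2\}}\tau_1$ with $m=d=2$, $p_1=1$ and
$p_2=\infty$.

We turn to scrambled nets. Theorem~3 of \citet{basu} assumes that
$\partial^v\tau_j\in L^{p_j}([0,1]^m)$ with $\sum_j1/p_j\le1/2$. That forces
every $p_j\ge2$, and so their result, read with $C^m$, is contained in the next
one. The proof is that of Lemma~\ref{lem:main} with derivatives in place of
differences.

\begin{theorem}\label{thm:net}
Suppose that the mixed partial derivatives of $\tau$ exist on $(0,1)^m$. Then
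$f\circ\tau$ satisfies~\eqref{eq:net} for all $f\in C^m(\cx)$ if and only if
$\partial^v\tau_j\in L^2([0,1]^m)$ for all $j$ and all nonempty
$v\subseteq1{:}m$.
\end{theorem}

\begin{proof}
Necessity again follows from $f(\bsx)=x_j$. For sufficiency, put
\[
N(g)^2=\sum_j\sum_{v\subseteq1:m}\int_{(0,1)^m}(\partial^vg_j)^2\rd\bsu,
\]
with $N(g)^2=\sum_jg_j^2$ when $m=0$. The derivatives of $f\circ\tau$ exist by
repeated use of the chain rule. We take them in decreasing order of index; any
other order is covered by relabeling the variables. Since $\tau$ is bounded,
$N(\tau)<\infty$. It is therefore enough to prove, for all $d$, all
$f\in C^m(\real^d)$ and all $R\ge0$, that $N(f\circ\tau)$ is bounded over the
maps $\tau:(0,1)^m\to\real^d$ that have mixed partial derivatives and satisfy
$N(\tau)\le R$.

This is clear for $m=0$. For $m\ge1$ write $\dot g=\partial g/\partial u_m$. The
analogue of~\eqref{eq:rec} is
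\begin{equation}\label{eq:rec2}
N(g)^2=\int_0^1\bigl(N(g^t)^2+N(\dot g^t)^2\bigr)\rd t.
\end{equation}
If $\phi$ is differentiable on $(0,1)$, then
$\phi(t)^2\le\phi(s)^2+\int_0^12|\phi\phi'|$ for all $s$ and $t$. Averaging over
$s$ gives $\phi(t)^2\le2\int_0^1(\phi^2+\phi'^2)$. Apply this to
$\partial^w\tau_j$ as a function of $u_m$, integrate over the other variables,
and sum over $j$ and $w\subseteq1{:}(m-1)$. The result is
$N(\tau^t)^2\le2N(\tau)^2$, so $N(\tau^t)\le2R$ for every $t$.

Let $h=f\circ\tau$ and $F(\bsx,\bsz)=\bsz\cdot\nabla f(\bsx)$, so that
$F\in C^{m-1}(\real^{2d})$ and
\[
\dot h^t=\delta\,F\circ(\tau^t,\dot\tau^t/\delta)\quad\text{for all }\delta>0.
\]
By induction there is one bound $L>0$ that serves for both $f$ and $F$ in $m-1$
variables at radius $2R+1$. Then $N(h^t)\le L$. If $\delta>N(\dot\tau^t)$, then
$N((\tau^t,\dot\tau^t/\delta))\le2R+1$ and so $N(\dot h^t)\le L\delta$. Hence
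$N(\dot h^t)\le LN(\dot\tau^t)$, and \eqref{eq:rec2} gives
$N(h)^2\le L^2(1+R^2)$.
\end{proof}

Basu and Owen adopt, as a working definition, that $\tau$ is unsuitable when one
of its own components lacks the required regularity.
Theorems~\ref{thm:bvhk} and~\ref{thm:net} show that for $f\in C^m(\cx)$ there is
no other obstruction. In particular the conditions on each $\tau_j$ do not become
stricter as $d$ grows.

\section{A counter-example}\label{sec:counter}

We show that $C^m$ cannot be weakened to $C^{m-1}$, for any $m$ and $d$, even
when $\tau$ is affine. Let $\cx=[-m,m]^d$ and
\[
\tau(\bsu)=(s(\bsu),0,\dots,0),\quad\text{where}\quad
s(\bsu)=u_1+\dots+u_m-m/2.
\]
The derivatives of $\tau$ are bounded, so we may take every $p_j=\infty$. Choose
$\phi\in C^{m-1}(\real)$ with $\phi^{(m-1)}(t)=t\sin(1/t)$ for $t\ne0$, and let
$f(\bsx)=\phi(x_1)$. Then $f\in C^{m-1}(\cx)$.

On the open set $U=\{\bsu\in(0,1)^m\mid s(\bsu)\ne0\}$, the function
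$f\circ\tau$ is infinitely differentiable, with
\[
\partial^{1:m}(f\circ\tau)=\sin(1/s)-\frac{\cos(1/s)}{s}.
\]
The right side is not an integrable function of $s$ near $0$. For uniformly
distributed $\bsu$, the density of $s(\bsu)$ is bounded away from zero near $0$.
Therefore $\int_U|\partial^{1:m}(f\circ\tau)|\rd\bsu=\infty$,
and~\eqref{eq:net} fails.

The Vitali variation of $g$ over a closed box on which $g$ is smooth equals the
integral of $|\partial^{1:m}g|$ over that box \citep{frec,owen05}. The variation
over the cube is at least the sum of the variations over any finite set of
nonoverlapping boxes, as one sees by extending their grids to a common grid.
Because $U$ is a countable union of nonoverlapping closed boxes, $f\circ\tau$
has infinite Vitali variation, and so $f\circ\tau\notin\bvhk$.

When $m>d$ this $f$ belongs to $C^d(\cx)$. Thus neither Theorem~2 nor Theorem~3
of \citet{basu} can hold with $C^d(\cx)$ in that range.

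\section{Mappings from Fang and Wang (1993)}\label{sec:fw}

Theorem~\ref{thm:bvhk} places no differentiability condition on $\tau$, which
makes it easy to apply. Suppose that
\[
\tau(\bsu)=\Psi\bigl(b_1(u_1),\dots,b_m(u_m)\bigr),
\]
where $\Psi:\real^m\to\real^d$ is $C^m$ and each $b_i:[0,1]\to\real$ is
monotone. The function $\bsu\mapsto b_i(u_i)$ has Hardy-Krause variation
$|b_i(1)-b_i(0)|$. Applying Theorem~\ref{thm:bvhk} with outer function
$f\circ\Psi$ shows that $f\circ\tau\in\bvhk$ for all $f\in C^m(\real^d)$.

The mappings of \citet{fang} to simplices have this form, with $\Psi$ a
polynomial and each $b_i$ a positive power of $u_i$. So do their spherical
coordinate mappings to the ball and the sphere, where $\Psi$ is built from
products, sines and cosines, and each $b_i$ is an inverse distribution function.
\citet[Section 6]{basu} treat these mappings case by case.

\end{document}
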